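\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rk}{rk}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}
\title{Service Rate Regions of Storage Systems\\ with Nested MDS Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a storage system is the set of request rates for its $K$ files that its $N$ nodes can sustain. Anderson et al.\ studied this region for three files stored on equally fast nodes as replicas and one MDS core. We determine it for any number of files, arbitrary node rates, and MDS cores nested to any depth. This class includes maximally recoverable codes with local and global parities and systematic partial-MDS codes, with any nodes replicated. The description is an explicit recursion with one auxiliary variable per core, and it gives a linear program of size $O((N+K)K)$. We show that using smaller cores first is optimal under a balance condition. Without that condition, in systems with one layer of local cores, its worst-case loss is a factor equal to the largest local dimension. For a single core we obtain a closed formula that extends and corrects the three-file theorem. When cores may overlap without being nested, no linear description of polynomial size in the request and node rates exists in general.
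\end{abstract}

\section{Introduction}

Redundancy protects stored data against failures, and it also gives a busy system several ways to read a popular file. When the nodes holding copies of the file are fully loaded, further requests can be met by decoding from other nodes. Each such request occupies several nodes that other files may need. The \emph{service rate region} records which combinations of request rates can be sustained \cite{allerton,aktas}.

Akta\c{s} et al.\ \cite{allerton} found this region for systematic maximum-distance-separable (MDS) codes of rate at most $1/2$, and argued that water-filling is optimal at higher rates too. They also treated two files stored as a mixture of replicas and MDS parities. Anderson et al.\ \cite{source} called such a set of parities an \emph{MDS core}. Their main theorem is a formula for three files, equal node rates, and a sufficiently large core. For more files they proposed an algorithm, without a proof of optimality.

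Later work related service rates to fractional matchings \cite{kazemi} and gave outer bounds for general codes \cite{polytope}. Ly and Soljanin \cite{ly} considered MDS systems with unit node rates and at most one systematic node per file. They proved that systematic nodes should be used first, and found the region when there are at least $K$ coded nodes and in some further cases. Yadav et al.\ \cite{yadav} found maximal aggregate rates for some shorter MDS codes.

In all of these MDS systems, a file is read either from one node or from $K$ nodes. Many storage codes have local parities as well as global ones \cite{pyramid,azure,pmds}, so that reads of several sizes compete for the same nodes. For such codes, \cite{aktas} proposed using systematic nodes first, then local parities, and then global parities. We know of no earlier exact description of their regions in general.

This paper gives one for all systems with \emph{nested MDS cores}, with no restriction on the number of files, the node rates, or the sizes and depth of the cores (Theorem~\ref{main}). The description has one auxiliary variable per core, and we do not list the facets of the region. We prove that the local-first order is optimal under a balance condition, and then the auxiliary variables are given explicitly (Theorem~\ref{balanced}). In general that order is not optimal. With one layer of local cores of dimension at most $\kappa$, its worst-case loss is exactly a factor $\kappa$ (Theorem~\ref{loss}). The problem of \cite{source} is the case of one core, where we get a closed formula for every $K$. It shows that the three-file formula needs a stronger hypothesis than the one stated in \cite{source}.

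Our main tool is the base packing theorem of Edmonds and Fulkerson \cite{ef}, whose exponentially many conditions we reduce to one for each core. Sec.~\ref{prelim} sets up the model, and Sec.~\ref{nested} proves the main theorem. Sec.~\ref{local} studies local-first splitting, and Sec.~\ref{one} treats one core. Sec.~\ref{overlap} shows that a description of polynomial size can fail to exist without nesting.

\section{Preliminaries}\label{prelim}

Identify the files $f_1,\dots,f_K$, $K\ge2$, with the unit vectors of $\mathbb{F}_q^K$. Node $j\in[N]:=\{1,\dots,N\}$ stores a nonzero linear combination of the files and has service rate $\mu_j\ge0$. Let $E=[N]\cup\{f_1,\dots,f_K\}$. For $X\subseteq E$, let $\rk X$ be the dimension of the span of the corresponding vectors, and call $X$ \emph{independent} if $\rk X=|X|$. We write $x^+=\max\{x,0\}$, and $\mu(X)=\sum_{j\in X}\mu_j$ for $X\subseteq[N]$.

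A node is \emph{systematic} for $f_i$ if it stores a multiple of $f_i$. Let $a_i$ be the total service rate of these nodes. An \emph{$f_i$-repair group} is a minimal set of nodes whose span contains $f_i$. A \emph{splitting strategy} for a demand $\bl\in\mathbb{R}^K_{\ge0}$ divides each $\lambda_i$ among the $f_i$-repair groups so that, for every $j$, the groups containing node $j$ receive total rate at most $\mu_j$. The service rate region $\cS$ is the set of demands that have a splitting strategy. As in \cite{source}, if $(\lambda_1,\dots,\lambda_{K-1},0)\in\cS$, then $L(\lambda_1,\dots,\lambda_{K-1})$ is the largest $\lambda_K$ with $\bl\in\cS$.

A system has \emph{nested MDS cores} if there is a family $\cA$ of nonempty subsets of $E$, called \emph{cores}, with ranks $k_A:=\rk A$, such that:
\begin{enumerate}
\item $E\in\cA$, and any two cores are disjoint or nested.
\item A set $X\subseteq E$ is independent whenever $|X\cap A|\le k_A$ for every core $A$.
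\item If $B\subsetneq A$ are cores, then $k_B<k_A$. Each file $f_i$ lies in a core $A_i$ of rank one.
\end{enumerate}
Conditions 1 and 2 say that $E$ forms a laminar matroid \cite{laminar}. Condition 3 is only a normalization. We can add each $\{f_i\}$ to $\cA$ and then delete every core lying in a larger core of the same rank. By condition 2, $A_i$ consists of $f_i$ and its systematic nodes.

The cores form a tree with root $E$, and we write $B\prec A$ if $B$ is a child of $A$. Let $V_A$ be the set of nodes of $A$ that lie in no child of $A$. Let $h\le K$ be the largest number of cores in a chain. A \emph{basis} of $A$ is an independent set of $k_A$ nodes of $A$. It contains a repair group for every file in $A$.

The \emph{support} of an element of $E$ is the set of files that it involves. Call a system \emph{generic} if $X\subseteq E$ is independent whenever, for every $X'\subseteq X$, the supports of the elements of $X'$ cover at least $|X'|$ files. By Hall's theorem, this asks that finitely many nonzero polynomials in the coefficients do not vanish. Generic systems with prescribed supports therefore exist over all large fields.

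\begin{example}\label{families}
The following systems have nested MDS cores.

(a) \emph{One MDS core} \cite{source}. There are $N_i$ systematic nodes for $f_i$ and $C$ coded nodes, and any $K$ of the files and coded nodes are independent. Here $\cA=\{A_1,\dots,A_K,E\}$.

(b) \emph{Generic systems in which any two supports are disjoint or nested.} For each support $T$, and for the set $T$ of all files, the files in $T$ and the nodes supported inside $T$ form a core of rank $|T|$. Condition 2 holds because any union of supports is a disjoint union of supports. These systems include the maximally recoverable codes with disjoint local groups of \cite{pyramid,azure}, and their versions with more layers.

(c) \emph{Systematic partial-MDS codes} \cite{pmds}. The nodes are divided into groups, and a set of nodes is independent exactly when it has at most $r$ nodes in each group and at most $K$ in all, where $1<r<K$. Each group, together with the files that it stores uncoded, is a core of rank $r$.

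The class is also closed under replicating nodes. A copy joins every core containing the original, and the two are placed in a common core of rank one.
\end{example}

The first lemma collects two standard facts about laminar matroids.

\begin{lemma}\label{structure}
In a system with nested MDS cores, every $f_i$-repair group is a basis of a core containing $f_i$. Moreover, for $X\subseteq[N]$ and $A\in\cA$,
\begin{equation}\label{rank}
\rk(X\cap A)=\min\Big\{k_A,\ |X\cap V_A|+\sum_{B\prec A}\rk(X\cap B)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
If $R$ is an $f_i$-repair group, then $R\cup\{f_i\}$ is a minimal dependent set. By condition 2, it meets some core $A$ in more than $k_A$ elements. This intersection is dependent, so it is all of $R\cup\{f_i\}$. Thus $f_i\in A$, and $R$ is a basis of $A$.

In \eqref{rank}, the inequality $\le$ is clear. For the converse, take the union of $X\cap V_A$ and a maximal independent subset of each $X\cap B$. Every subset of this union with at most $k_A$ elements is independent by condition 2.
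\end{proof}

The second lemma appears for MDS codes in \cite{allerton,ly}. It holds for every linear system.

\begin{lemma}\label{systematic}
Every $\bl\in\cS$ has a splitting strategy that sends rate $\min\{\lambda_i,a_i\}$ to the one-node $f_i$-repair groups, for each $i$.
\end{lemma}
\begin{proof}
Choose a strategy with the largest total rate on one-node groups. If the claim fails for $i$, then some larger $f_i$-repair group $R$ has positive rate, and some $f_i$-repair group $\{j\}$ has rate below $\mu_j$. Move a small rate $\varepsilon$ from $R$ to $\{j\}$. If $j$ was fully loaded, it lies in a group $R'$ with positive rate for another file. In that case, also move rate $\varepsilon$ from $R'$ to a repair group for that file inside $(R'\setminus\{j\})\cup R$. One exists because $R$ spans the content of $j$. No node is overloaded, and the rate on one-node groups has increased, a contradiction.
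\end{proof}

\section{Nested MDS cores}\label{nested}

By Lemma~\ref{structure}, every request reads a basis of some core. We keep track only of the total rate $y_A$ at which bases of each core $A$ are read. Call $y\in\mathbb{R}_{\ge0}^{\cA}$ \emph{packable} if each $y_A$ can be divided among the bases of $A$ so that every node $j$ has total load at most $\mu_j$. Lowering entries of a packable vector keeps it packable.

For $X\subseteq[N]$, a basis of $A$ has at least $\delta_A(X):=k_A-\rk(X\cap A)$ nodes outside $X$. So a packable vector satisfies
\begin{equation}\label{cut}
\sum_{A\in\cA}y_A\,\delta_A(X)\le\mu([N]\setminus X)\quad\text{for all }X\subseteq[N].
\end{equation}
The converse also holds. Edmonds and Fulkerson \cite{ef} proved that matroids with rank functions $r_1,\dots,r_m$ on a set $V$ have pairwise disjoint bases if and only if $\sum_\ell(r_\ell(V)-r_\ell(X))\le|V\setminus X|$ for all $X\subseteq V$. The case $X=[N]$ of \eqref{cut} forces $y_A=0$ when $A$ has no basis. For integral $y$ and $\bmu$, apply their theorem to $y_A$ copies of each matroid $X\mapsto\rk(X\cap A)$, with node $j$ replaced by $\mu_j$ parallel elements. This gives a packing with integer rates. The rational case follows by scaling. The real case follows by compactness, on approximating $y$ from below and $\bmu$ from above.

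We now define four quantities for each core, from the leaves of the tree upward. The first two follow the demand:
\begin{equation}\label{demand}
p_A=\begin{cases}\lambda_i,&A=A_i,\\ \sum_{B\prec A}d_B,&\text{otherwise},\end{cases}
\qquad d_A=(p_A-y_A)^+.
\end{equation}
Thus $p_A$ is the demand that reaches $A$, and $d_A$ is the part passed to its parent. The other two are functions of $t\ge0$:
\begin{align}
F_A(t)&=\sum_{j\in V_A}\min\{\mu_j,t\}+\sum_{B\prec A}G_B(t),\label{F}\\
G_A(t)&=\min\{k_At,\ F_A(t+y_A)-k_Ay_A\}.\label{G}
\end{align}
One can think of $G_A(t)$ as the load that the nodes of $A$ can accept from reads of larger cores, when those reads have total rate $t$. Note that $F_A$ depends only on the $y_B$ with $B\subsetneq A$.

\begin{theorem}\label{main}
Consider a system with nested MDS cores and arbitrary service rates.
\begin{enumerate}
\item[(a)] A vector $y\ge0$ is packable if and only if
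\begin{equation}\label{supply}
F_A(y_A)\ge k_Ay_A\quad\text{for every core }A.
\end{equation}
\item[(b)] A demand $\bl$ is in $\cS$ if and only if some $y\ge0$ satisfies \eqref{supply} and $d_E=0$. If $\bl$ and $\bmu$ are integral, then $\bl$ has a splitting strategy with integer rates if and only if such a $y$ can be chosen integral.
\item[(c)] The set of pairs $(\bl,\bmu)$ with $\bl\in\cS$ is the projection of a polyhedron with $O((N+K)h)$ variables and inequalities. Given the cores and rational data, membership in $\cS$ and the value of $L$ can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Expand the recursion.}
A \emph{subtree with top $A$} is a set $\cT$ of cores contained in $A$ that includes $A$ and the parent of each of its other members. For $B\in\cT$, put
\[
t_B=\sum_{Q\in\cT,\ Q\supseteq B}y_Q,\qquad
c_B=\sum_{Q\prec B,\ Q\notin\cT}k_Q.
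\]
For $s\ge0$, put
\begin{multline*}
W_s(\cT)=\sum_{B\in\cT}\Big(\sum_{j\in V_B}\min\{\mu_j,s+t_B\}\\
+c_B(s+t_B)-k_By_B\Big).
\end{multline*}
Then $F_A(s+y_A)-k_Ay_A$ is the minimum of $W_s(\cT)$ over the subtrees with top $A$. This follows by induction on $A$. In $G_B(s+y_A)$, the first term of \eqref{G} corresponds to leaving the child $B$ out of $\cT$. The second corresponds to including it, and is expanded by the induction hypothesis with $s+y_A$ in place of $s$. Hence \eqref{supply} holds if and only if $W_0(\cT)\ge0$ for every subtree $\cT$.

\textbf{Step 2: Packable vectors satisfy \eqref{supply}.}
Fix a packing and a subtree $\cT$ with top $A$, and consider only the reads of cores in $\cT$. Their total load is $\sum_{B\in\cT}k_By_B$. The nodes of $A$ are partitioned by the sets $V_B$ with $B\in\cT$ and the cores $Q\notin\cT$ with parent $B\in\cT$. Such a part is used only by reads of cores containing $B$, which have total rate $t_B$. So a node $j\in V_B$ carries load at most $\min\{\mu_j,t_B\}$. A core $Q$ carries load at most $k_Qt_B$, since a basis has at most $k_Q$ nodes in $Q$. Summing gives $W_0(\cT)\ge0$.

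\textbf{Step 3: Vectors satisfying \eqref{supply} are packable.}
We verify \eqref{cut}. Fix $X$, and let $\cT$ be a connected component of the forest formed by the cores with $\delta_B(X)>0$. For $B\in\cT$, put $n_B=|X\cap V_B|+c_B$. A child $Q\notin\cT$ of $B$ has $\rk(X\cap Q)=k_Q$, and the minimum in \eqref{rank} for $B$ is attained by its second term. By induction,
\[
\rk(X\cap B)=\sum_{Q\in\cT,\ Q\subseteq B}n_Q\qquad(B\in\cT).
\]
Exchanging the order of summation gives
\[
\sum_{B\in\cT}y_B\delta_B(X)=\sum_{B\in\cT}(k_By_B-n_Bt_B).
\]
In the inequality $W_0(\cT)\ge0$, bound $\min\{\mu_j,t_B\}$ by $t_B$ for $j\in X$ and by $\mu_j$ for $j\notin X$. This shows that the last sum is at most $\sum_{B\in\cT}\mu(V_B\setminus X)$. The sets $V_B$ are disjoint, so adding over the components gives \eqref{cut}. This proves (a).

\textbf{Step 4: Match reads to requests.}
Suppose $\bl$ has a splitting strategy. By Lemma~\ref{structure}, label each $f_i$-repair group with a core that contains $f_i$ and has the group as a basis. Let $y_A$ be the total rate labeled $A$. Then $y$ is packable. Let $e_A$ be the rate of requests for files in $A$ whose labels strictly contain $A$. Then $y_A+e_A$ equals $\lambda_i$ if $A=A_i$, and $\sum_{B\prec A}e_B$ otherwise. Comparing with \eqref{demand} gives $d_A=e_A$ by induction, so $d_E=0$.

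Conversely, suppose $y$ is packable and $d_E=0$. Working upward, serve $\min\{p_A,y_A\}$ of the demand reaching $A$ with the bases of $A$ in the packing. This is possible because each of them contains a repair group for every file in $A$. No demand remains after $E$. Both constructions preserve integrality, which proves (b).

\textbf{Step 5: Write the conditions as a linear program.}
Fix $A$. Evaluating $F_A(y_A)$ involves one minimum for each node of $A$ and one for each core strictly inside $A$. Introduce a variable for the argument of each $F_B$ with $B\subseteq A$. Replace each minimum by a new variable that is bounded above by both of its terms. The expression is nondecreasing in every minimum, so the resulting linear system is feasible exactly when $F_A(y_A)\ge k_Ay_A$. Similarly, replace the formula for $d_A$ by $d_A\ge p_A-y_A$ and $d_A\ge0$.

There are at most $2(N+K)$ cores, and each node or core lies in at most $h$ cores. All constraints are linear jointly in $\bl$, $\bmu$, $y$, and the new variables. This proves (c).
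\end{proof}

\begin{example}\label{lrc}
Divide $K=mr$ files into $m\ge2$ groups of size $r$. Take a generic system with one systematic node per file, one parity per group, and $g$ global parities, where $1\le g<r$. Let all service rates be $1$, and let only $f_1$ be requested, with $\lambda_1\ge1$.

By Lemma~\ref{systematic} we may take $y_{A_1}=1$. The only other useful rates are the rate $u$ of the local core containing $f_1$ and the rate $v$ of $E$. Condition \eqref{supply} says that $u\le1$ and
\begin{multline*}
r\min\{v,1-u\}+(m-1)\min\{rv,r+1\}\\+g\min\{v,1\}\ge mrv.
\end{multline*}
This implies $u+v\le1+g/r$, and $(u,v)=(g/r,1)$ is feasible. So the largest $\lambda_1$ is $2+g/r$. In contrast, using the local repair group fully means $u=1$, which forces $v=0$ and $\lambda_1\le2$. For the parameters $m=2$, $r=6$, $g=2$ of \cite{azure}, the two values are $7/3$ and $2$.
\end{example}

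\section{Local-first splitting}\label{local}

Example~\ref{lrc} shows that it can be a mistake to exhaust a small core before turning to a larger one. In this section we give a condition under which it is never a mistake, and we bound the loss for systems with one local layer.

By induction, $F_A$ and $G_A$ are concave, nondecreasing, and bounded. If \eqref{supply} holds at $A$, then $G_A(0)=0$. Since $G_A(t)\le k_At$, it follows in that case that
\begin{equation}\label{slope}
G_A\ge0,\qquad G_A(t-\varepsilon)\ge G_A(t)-k_A\varepsilon
\end{equation}
for $0\le\varepsilon\le t$. If \eqref{supply} holds at the children of $A$, then $F_A(0)=0$, and the solutions $t\ge0$ of $F_A(t)\ge k_At$ form an interval $[0,\rho_A]$.

Algorithm~\ref{alg} sends as much demand as possible through each core before moving to its parent. Its output always satisfies \eqref{supply}. We say that it \emph{serves} $\bl$ if it ends with $d_E=0$. Since $\rho_{A_i}=a_i$, it sets $y_{A_i}=\min\{\lambda_i,a_i\}$.

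\begin{algorithm}
\caption{Local-first splitting}\label{alg}
\begin{algorithmic}
\STATE \textbf{INPUT:} $\bl$, $\bmu$, the cores and their ranks
\STATE \textbf{OUTPUT:} $y$ and $d_E$
\FOR{each core $A$, children before parents}
\STATE compute $p_A$ by \eqref{demand} and $F_A$ by \eqref{F}
\STATE $\rho_A\leftarrow\max\{t\ge0:F_A(t)\ge k_At\}$
\STATE $y_A\leftarrow\min\{p_A,\rho_A\}$
\STATE $d_A\leftarrow p_A-y_A$
\STATE compute $G_A$ by \eqref{G}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a core $A$ \emph{balanced} if
\[
\sum_{B\prec A}k_B\le k_A\quad\text{and}\quad k_A\mu_j\le\mu(V_A)\ \text{ for all }j\in V_A.
\]
In Example~\ref{families}(b), the first inequality always holds. With equal service rates, the second holds if $V_A$ is empty or has at least $k_A$ nodes.

\begin{theorem}\label{balanced}
Assume that a system has nested MDS cores, and that every core with a child of rank at least two is balanced. Then $\bl\in\cS$ if and only if Algorithm~\ref{alg} serves $\bl$.
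\end{theorem}

\begin{proof}
If the algorithm serves $\bl$, then $\bl\in\cS$ by Theorem~\ref{main}. Conversely, let $\bl\in\cS$. Consider the packable vectors with $d_E=0$ and $y_{A_i}=\min\{\lambda_i,a_i\}$ for all $i$. They form a compact set, which is nonempty by Lemma~\ref{systematic} and Step 4 above. Choose $y$ in this set to minimize $\sum_Ak_Ay_A$. We show that $y$ is the output of the algorithm.

\textbf{Step 1: Find a rate to move.}
Suppose not, and let $A$ be a minimal core at which the two vectors differ. Then $A$ is none of the $A_i$, both vectors give the same $p_A$ and $\rho_A$, and $y_A\le\rho_A$. Also $y_A\le p_A$, since otherwise we could lower $y_A$. Hence $y_A<\min\{p_A,\rho_A\}$. In particular, $A$ contains a file, so $k_A\ge2$.

Since $d_A>0=d_E$, there is a smallest core $B\supsetneq A$ with $y_B>0$. Write $A=Q_0\prec Q_1\prec\dots\prec Q_m=B$. The cores $Q_1,\dots,Q_m$ are balanced. Put
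\[
\varepsilon=\min\{y_B,\ p_A-y_A,\ \rho_A-y_A\}>0,
\]
and obtain $y'$ by moving rate $\varepsilon$ from $B$ to $A$. Primes will denote quantities computed from $y'$.

Each $d_{Q_\ell}$ with $\ell<m$ falls by $\varepsilon$, so $d'_B=d_B$ and $d'_E=0$. The vector $y'$ satisfies \eqref{supply} at every core not containing $A$, and at $A$. It then satisfies it at $Q_1,\dots,Q_{m-1}$, whose rates are zero. It remains to check $B$ and the cores above it.

\textbf{Step 2: Follow the change up to $B$.}
We claim that, for all $t\ge\varepsilon$,
\begin{equation}\label{claimG}
G'_Q(t-\varepsilon)\ge G_Q(t)-k_Q\varepsilon
\end{equation}
for $Q=Q_0,\dots,Q_{m-1}$, and
\begin{equation}\label{claimF}
F'_Q(t-\varepsilon)\ge\min\{k_Qt,F_Q(t)\}-k_Q\varepsilon
\end{equation}
for $Q=Q_1,\dots,Q_m$. For $Q_0$, \eqref{claimG} holds with equality by \eqref{G}. For $Q_\ell$ with $0<\ell<m$, \eqref{claimF} implies \eqref{claimG}, because $y_{Q_\ell}=y'_{Q_\ell}=0$. So it suffices to deduce \eqref{claimF} for $Q=Q_\ell$ from \eqref{claimG} for $Q_{\ell-1}$. Let $M$ be the largest service rate in $V_Q$, with $M=0$ if $V_Q$ is empty.

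\textit{Case 1 ($t-\varepsilon<M$):} For $j\in V_Q$ we have $\min\{\mu_j,t-\varepsilon\}\ge\mu_j(t-\varepsilon)/M$. By balance, these terms sum to at least $k_Q(t-\varepsilon)$. The terms of $F'_Q$ that come from children are nonnegative by \eqref{slope}, so \eqref{claimF} holds.

\textit{Case 2 ($t-\varepsilon\ge M$):} The nodes of $V_Q$ contribute equally to $F'_Q(t-\varepsilon)$ and to $F_Q(t)$. The contribution of a child $P$ falls by at most $k_P\varepsilon$, by \eqref{claimG} if $P=Q_{\ell-1}$ and by \eqref{slope} otherwise. By balance, the total fall is at most $k_Q\varepsilon$. This proves the claim.

\textbf{Step 3: Conclude.}
For $s\ge0$, apply \eqref{claimF} to $B$ with $t=s+y_B$. This gives
\[
F'_B(s+y'_B)-k_By'_B\ge G_B(s).
\]
Taking $s=0$ shows that $y'$ satisfies \eqref{supply} at $B$. We also get $G'_B\ge G_B$, and hence $F'_Q\ge F_Q$ for every core $Q\supsetneq B$. So $y'$ is packable. Since $k_A<k_B$, this contradicts the choice of $y$.
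\end{proof}

\begin{example}
The number of nodes required for balance cannot be lowered. Let $K\ge3$, and take a generic system with unit rates, one systematic node per file, one parity on $\{f_1,f_2\}$, and $K-1$ global parities. The demand $(5/2,0,1,\dots,1)$ is in $\cS$, with rate $1/2$ on the local core and rate $1$ on $E$. Algorithm~\ref{alg} puts rate $1$ on the local core. Then $F_E(t)=(K-1)\min\{1,t\}$, so $\rho_E=0$ and $d_E=1/2$.
\end{example}

Say that a system with nested MDS cores has \emph{one local layer} if no core other than $E$ has a child of rank at least two. The codes of Examples~\ref{families}(c) and~\ref{lrc} are of this kind.

\begin{theorem}\label{loss}
Assume that a system has one local layer, and that all cores other than $E$ have rank at most $\kappa$. Then Algorithm~\ref{alg} serves $\bl/\kappa$ for every $\bl\in\cS$. For each integer $\kappa\ge2$, the constant $1/\kappa$ is best possible.
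\end{theorem}

\begin{proof}
Take a packable vector $y^*$ for $\bl$ with $d^*_E=0$ and $y^*_{A_i}=\min\{\lambda_i,a_i\}$. Let $y$ be the output of the algorithm for $\bl/\kappa$, with the entry at $E$ replaced by $p_E$. It suffices to show that $y$ is packable, since then $p_E\le\rho_E$.

We check \eqref{cut} for a fixed $X$, and write $\delta_A=\delta_A(X)$. If $\delta_E=0$, the inequality holds because the output of the algorithm is packable. So assume $\delta_E\ge1$.

Every core $A$ of rank one has $y_A\le y^*_A$ and $d_A\le d^*_A/\kappa$. Now let $B\prec E$ have rank at least two. Then $p_B\le p^*_B/\kappa$. Also $\rho_B\ge y^*_B$, since $y^*$ stays packable when its entries at cores of rank one are lowered to those of $y$. Hence $u:=\min\{p_B,y^*_B\}$ satisfies $u\le y_B$ and
\[
p_B-u\le(p^*_B/\kappa-y^*_B)^+\le d^*_B/\kappa.
\]
Using $y_B+d_B=p_B$ and $\max\{\delta_B,\delta_E\}\le\kappa\delta_E$, we get
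\begin{align*}
y_B\delta_B+d_B\delta_E&\le u\delta_B+(p_B-u)\kappa\delta_E\\
&\le y^*_B\delta_B+d^*_B\delta_E.
\end{align*}
The inequality between the first and last expressions also holds for children of $E$ of rank one. We have $\sum_{B\prec E}d_B=y_E$ and $\sum_{B\prec E}d^*_B\le y^*_E$. Summing gives $\sum_Ay_A\delta_A\le\sum_Ay^*_A\delta_A$, so \eqref{cut} holds for $y$.

For sharpness, take a generic system with $K=\kappa+1$. It has $\kappa$ slow nodes of rate $1$, namely systematic nodes for $f_2,\dots,f_\kappa$ and one parity on $\{f_1,\dots,f_\kappa\}$. It has $\kappa$ fast nodes of rate $\kappa$, namely a systematic node for $f_K$ and $\kappa-1$ global parities. Each slow node forms a basis of $E$ with the fast nodes, so $(\kappa,0,\dots,0)\in\cS$. On a demand $(x,0,\dots,0)$ with $x>1$, the algorithm puts rate $1$ on the local core, which exhausts the slow nodes. The fast nodes have rank $K-1$, so $\rho_E=0$ and the demand is not served.
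\end{proof}

\section{One MDS core}\label{one}

We return to the systems of \cite{source}, now with arbitrary service rates. No core has a child of rank at least two, so Theorem~\ref{balanced} always applies. The coded nodes form the set $V_E$. Let $r_i=(a_i-\lambda_i)^+$ be the rate left on the systematic nodes for $f_i$.

\begin{corollary}\label{formula}
Assume that a system has one MDS core and that $(\lambda_1,\dots,\lambda_{K-1},0)\in\cS$. Put $Y=\sum_{i<K}(\lambda_i-a_i)^+$. List the numbers $r_1,\dots,r_{K-1}$ and $\mu_j$, $j\in V_E$, as $v_1\ge v_2\ge\cdots$, and put
\[
\varphi(t)=\sum_\ell\min\{v_\ell,t\},\qquad
\rho=\min_{0\le s<K}\frac{\sum_{\ell>s}v_\ell}{K-s}.
\]
Then
\[
L(\lambda_1,\dots,\lambda_{K-1})=
\begin{cases}
a_K+\rho-Y,&Y\le\rho,\\
a_K+\varphi(Y)-KY,&Y>\rho.
\end{cases}
\]
\end{corollary}

\begin{proof}
Since $\min\{t,F_{A_i}(t)\}=\min\{t,a_i\}$, Algorithm~\ref{alg} gives $G_{A_i}(t)=\min\{t,r_i\}$. By Theorem~\ref{balanced}, $\bl\in\cS$ if and only if $p=Y+(\lambda_K-a_K)^+$ satisfies
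\begin{equation}\label{single}
\varphi(p)+\min\{r_K,p\}\ge Kp.
\end{equation}
We have $\varphi(t)=\min_{s\ge0}(st+\sum_{\ell>s}v_\ell)$. So, for $t\ge0$, $\varphi(t)\ge Kt$ exactly when $t\le\rho$. For $\lambda_K\ge a_K$, condition \eqref{single} therefore reads $Y+\lambda_K-a_K\le\rho$. This gives the first case.

If $Y>\rho$, then $\lambda_K<a_K$ is necessary, and \eqref{single} reads $\min\{a_K-\lambda_K,Y\}\ge KY-\varphi(Y)$. This holds at $\lambda_K=0$ by assumption, which gives the second case.
\end{proof}

Now take $K=3$, $C\ge3$, and a common service rate $\mu$, and put $\rho_0=(C\mu+r_1+r_2)/3$. In our notation, the four cases of \cite[Theorem~2]{source} all read $L=a_3+\rho_0-Y$. Wherever $L$ is defined, this value is correct exactly when
\begin{equation}\label{three}
\max\{r_1,r_2,Y\}\le\rho_0.
\end{equation}
Indeed, $\rho\le\rho_0$, with equality exactly when every $v_\ell\le\rho_0$, and $\mu\le\rho_0$ because $C\ge3$. This settles the case $Y\le\rho$. If $Y>\rho$, then \eqref{three} fails. Moreover, $3Y-\varphi(Y)$ is positive and at least $3(Y-\rho_0)$, so it exceeds $Y-\rho_0$ and the value is too large.

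\begin{example}
The hypotheses of \cite[Theorem~2]{source} do not imply \eqref{three}. Let $\mu=1$, $(N_1,N_2,N_3)=(3,1,1)$, $C=3$, and $(\lambda_1,\lambda_2)=(0,1)$. Those hypotheses hold, and the formula there gives $3$. Corollary~\ref{formula} gives $Y=0$, $\rho=\min\{2,3/2,2\}$, and $L=5/2$. The three copies of $f_1$ cannot be fully used, because a repair group contains at most one of them.
\end{example}

\section{Overlapping cores}\label{overlap}

It is natural to ask whether Theorem~\ref{main}(c) extends to generic systems whose supports overlap without being nested. It does not. We use the clique construction with which Stockmeyer showed that smallest circuits of transversal matroids are hard to find (see \cite{mccormick}). We also use the fact that the correlation polytope $\operatorname{conv}\{bb^{T}:b\in\{0,1\}^s\}$ is not a linear image of any polyhedron with fewer than $1.5^s$ facets \cite{fiorini,kw}.

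\begin{theorem}\label{lower}
For every $s\ge4$, there is a generic system with $N=\binom{2s}{2}$ nodes and $K=\binom{s+1}{2}$ files such that every polyhedron projecting onto the set of pairs $(\bl,\bmu)$ with $\bl\in\cS$ has at least $1.5^s$ facets.
\end{theorem}

\begin{proof}
Take one file for each vertex of the complete graph on $[2s]$, and a set $U$ of $\binom s2-s$ further files. Take one node for each edge, supported on its two ends and all of $U$. Fix a file $f\in U$.

Let $R$ be an $f$-repair group whose edges cover $v$ vertices. The set $R\cup\{f\}$ is minimal dependent and the system is generic, so $|R|\ge v+|U|$. As $|R|\le\binom v2$ and $\binom v2-v$ is increasing for $v\ge2$, we get $v\ge s$. Thus $|R|\ge\binom s2$, and equality forces $R$ to be the edge set of an $s$-clique.

Conversely, a nonempty set of edges of an $s$-clique that covers $v$ vertices has at most $\binom v2\le v+|U|$ elements. So the edges of the clique are independent. They involve exactly $\binom s2$ files, and hence span $f$.

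Now fix the demand to be $1$ for $f$ and $0$ for the other files, and impose $\mu([N])=\binom s2$. These equations add no facets. The vectors $\bmu$ that remain are exactly the convex combinations of edge incidence vectors of $s$-cliques. Map $\bmu$ to the $s\times s$ matrix with off-diagonal entries $\mu_{\{i,j\}}$ and diagonal entries $\frac1{s-1}\sum_{j\in[2s]\setminus\{i\}}\mu_{\{i,j\}}$. A clique is sent to $bb^T$, where $b$ indicates its vertices in $[s]$. Every $b\in\{0,1\}^s$ occurs, so the image is the correlation polytope.
\end{proof}

\end{document}
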